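# Parity-Response Games: EXPTIME-Hardness in Two Dimensions and Unconditional Time Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *fixed parity-response* objective asks that every odd priority be followed by a smaller even one in fewer than $\lambda$ steps. Games with one such objective are PSPACE-complete. Bruyère, Hautem and Randour proved EXPTIME-completeness for conjunctions of unboundedly many objectives, or *dimensions*, and gave algorithms whose exponents grow with $\lambda$ or with the largest priority $d$. We study how far these results can be improved. First, EXPTIME-hardness already holds in two dimensions with $\lambda$ in unary, a case where window parity games are in P. Second, fix an odd $\lambda\ge5$ and a dimension $n\ge4$. The direct variant on games of size $s$ can then be solved in time $s^{(\lambda-1)/2}$, up to polylogarithmic factors, and no deterministic word RAM achieves a smaller exponent. Third, for fixed $n$ and $d$ with $(n-1)d/2\ge4$, no such machine lowers the known bound $O(s\cdot\lambda^{nd/2})$ for the direct variant to $O(s\cdot\lambda^{(n-1)d/2-3-\varepsilon})$. These lower bounds use no complexity hypothesis.

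## 1 Introduction

**Parity games with time bounds.** Games on graphs model a system, $\mathcal P_1$, that must meet a specification whatever its environment, $\mathcal P_2$, does. In a parity game, an odd priority can be read as a request and a smaller even priority as its answer. The parity objective puts no limit on the waiting time. Finitary parity games [7] require that some limit exist, and the games studied here make that limit part of the input.

**Two approaches.** Bruyère, Hautem and Randour [4] compare two ways of imposing a time bound $\lambda$.

- *Parity-response* (PR) gives each request its own deadline.
- *Window parity* (WP) also requires the answer to be the smallest priority seen since the request.

Each has a *direct* variant, which allows no violation, and an *undirect* one, which allows finitely many. In one dimension, fixed WP games are P-complete [4] and fixed PR games are PSPACE-complete [14]. When the number $n$ of dimensions is part of the input, both are EXPTIME-complete [4].

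This leaves open the case of a fixed $n\ge2$. For a game with vertex set $V$, size $s$ and largest priority $d$, the direct WP variant is solved in time $O(s\cdot(d\lambda)^n)$ [4, Theorem 12]. For direct PR there are two algorithms. One takes time $O(s\cdot\lambda^{nd/2})$ [4, Theorem 11]. The other records the last $\lambda$ vertices and takes time $O(s\cdot|V|^{\lambda-1})$; it is stated for one dimension [4, Theorem 7] and works in any fixed dimension. The hardness proof of [4] uses three priorities and unboundedly many dimensions, so it does not tell whether $d$ and $\lambda$ must appear in these exponents.

| Fixed | Known [4] | Upper bound | Lower bound | Lower bound under SETH |
|---|---|---|---|---|
| $\lambda$ and $n\ge4$ | $s\cdot\lvert V\rvert^{\lambda-1}$ | $s^{\lfloor\lambda/2\rfloor}$, $\lvert V\rvert^{\lambda-1}$ | $s^{\lfloor(\lambda-1)/2\rfloor}$, $\lvert V\rvert^{\lambda-2}$ | |
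| $\lambda$ and $n\in\{2,3\}$ | $s\cdot\lvert V\rvert^{\lambda-1}$ | $s^{\lfloor\lambda/2\rfloor}$, $\lvert V\rvert^{\lambda-1}$ | $s^{\lfloor(\lambda-1)/2\rfloor-1}$, $\lvert V\rvert^{\lambda-3}$ | $s^{\lfloor(\lambda-1)/2\rfloor}$ |
| $d$ and $n$ | $s\cdot\lambda^{nd/2}$ | | $s\cdot\lambda^{(n-1)d/2-3}$ | $s\cdot\lambda^{nd/2-3}$ |

*Table 1. Time to solve direct fixed PR games on a deterministic word RAM, up to polylogarithmic factors. The first two rows assume $\lambda\ge7$. The last assumes that the displayed exponent of $\lambda$ is positive. A lower bound means that the exponent cannot be decreased by any $\varepsilon>0$, and it also holds for the undirect variant. SETH is the strong exponential time hypothesis.*

**Our contributions.**

1. Fixed PR games are EXPTIME-complete in every fixed dimension $n\ge2$, even with $\lambda$ in unary (Theorem 7). Two is the least such dimension unless PSPACE = EXPTIME.
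2. For fixed $\lambda\ge3$ and $n$, we give a faster algorithm. For the direct variant with $n\ge4$ and odd $\lambda\ge5$, its **exponent $(\lambda-1)/2$ is unconditionally optimal** on deterministic word RAMs. For $n\in\{2,3\}$ it is optimal under SETH (Theorem 8).
3. In two dimensions, no deterministic algorithm approximates the least achievable time bound within a factor $1+\varepsilon$ in time $f(\varepsilon)\cdot s^{O(1)}$ (Corollary 9).
4. For fixed $d$ and $n$, we prove the lower bounds in the last row of Table 1 (Theorem 10).

**Comparison.** In two dimensions with unary $\lambda$, WP games are in P and PR games provably are not. The advantage of windows observed in [4] is therefore a property of the problems themselves.

The reason is that the pending requests of one PR objective form a queue, which can hold many values. New entries need ever smaller priorities until the queue is emptied. With two objectives, each queue can be emptied into the other, and this can go on forever.

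Some gaps remain. Besides those visible in Table 1, our algorithm for the undirect variant costs an extra factor $|V|$.

**Other related work.** The closest construction is the PSPACE-hardness proof of Weinert and Zimmermann [14], which stores a truth assignment in pending requests and later tests it. Our reductions keep rewriting the stored data. We detect unfaithful reads with a budget register, an idea from lossy counter machines [13]. As in [4, 6], we handle undirect variants by letting $\mathcal P_2$ restart the game.

Unconditional polynomial lower bounds through alternation [5] go back to Adachi, Iwata and Kasai [1]; see also Berkholz [3]. To lose nothing in the exponent, we use the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [10] and Heath [9]. Our SETH bounds split the variables into blocks as in [12], and our algorithm uses the decomposition behind range trees [2].

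**Outline.** Section 2 fixes notation. Section 3 introduces an intermediate model, register games. Section 4 encodes them in two and four dimensions. Section 5 treats fixed $\lambda$ and fixed $d$.

## 2 Preliminaries

**Game structures.** We write $[m]=\{0,\dots,m-1\}$. A *game structure* $G=(V_1,V_2,E)$ is a finite directed graph on $V=V_1\uplus V_2$ in which every vertex has a successor. Its *size* is $s=|V|+|E|$. Player $\mathcal P_i$ chooses the successor at vertices of $V_i$. *Plays* are infinite paths and *histories* are finite ones. Strategies may use arbitrary memory. All games below are determined.

**Objectives.** An instance consists of $G$, an initial vertex, a bound $\lambda\ge1$ and priority functions $p_0,\dots,p_{n-1}\colon V\to\{0,\dots,d\}$, with $d$ even. After renumbering the priorities we may assume $d\le2|V|$. Throughout, we put
$$D=\lambda-1.$$
An odd priority $c$ at position $j$ of a play, in some dimension, is a *request*. It is *answered* by a later even priority $c'<c$ in the same dimension. Its *deadline* is position $j+D$, and it is *late* if it is not answered at or before its deadline.

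The objective $\mathsf{DirFixPR}(\lambda)$ asks that no request be late. The objective $\mathsf{FixPR}(\lambda)$ asks that only finitely many be late. To *solve* a game is to decide whether $\mathcal P_1$ wins from the initial vertex.

**Model of computation.** Algorithms run on deterministic word RAMs with the usual instructions. Words have $O(\log T)$ bits, where $T$ bounds the input length and the running time. The notation $\tilde O$ hides polylogarithmic factors.

We use the time hierarchy theorem in the following form: *for every integer $K\ge2$, some language is decidable in time $O(N^K)$ but not in time $O(N^{K-1})$.* This is the usual diagonalization [8]. It applies because a universal RAM simulates any fixed one with polylogarithmic slowdown, by splitting long words and keeping the memory in a search tree.

SETH [11] implies that for no $\gamma<1$ can the satisfiability of a CNF formula $\varphi$ with $w$ variables be decided in time $2^{\gamma w}|\varphi|^{O(1)}$. We assume it only where we say so.

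## 3 Register games

In a register game, $\mathcal P_1$ repeatedly reads and rewrites a vector of numbers. In the lossy semantics he may understate what he reads.

**Definition 1.** A *register game* has a finite set $Q$ of states, an initial state $q_0$, $h$ registers with values in $[m]$, and a set of *rules*. A rule $r=(q,f_0,\dots,f_{h-1},Z)$ consists of a source state $q$, partial functions $f_i$ from $[m]$ to $[m]$, and a set $Z\subseteq Q$.

In each round, $\mathcal P_1$ chooses a rule whose source is the current state and *reads* a vector $a$ with $a_i\in\operatorname{dom}f_i$ for all $i$. The round *writes* $(f_i(a_i))_{i\in[h]}$, and $\mathcal P_2$ then chooses the next state in $Z$.

The first round has no further constraint. In later rounds, let $b$ be the vector written by the previous round. The *exact* semantics requires $a=b$, and the *lossy* semantics requires $a\le b$ componentwise. A player who cannot move loses, and $\mathcal P_1$ wins infinite plays. The *weight* of the game is $|Q|+\sum_r(1+|Z_r|)$.

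A *Boolean game* is a register game with $m=2$ and the exact semantics, in which every $f_i$ either is the identity on $\{0,1\}$ or has a one-element domain. Its rules thus test some bits and overwrite them. It is *initialized* if the rules with source $q_0$ can read only the zero vector.

**From RAMs to Boolean games.** The next lemma restates the simulation of [9, 10] as a game. The single-use memory and the routing network in its proof come from those papers. We include a proof because we need to follow the wires of their circuit in place, in about $\log_2T$ bits.

**Lemma 2.** *Fix a RAM program. Given an input $y$ of length $N$ and a bound $T\ge N$ on its running time, one can build in time $N\cdot(\log T)^{O(1)}$ an initialized Boolean game with $w=\log_2T+O(\log\log T)$ registers that $\mathcal P_2$ wins if and only if the program accepts $y$.*

*Proof.* Call a quantity *small* if it is $(\log T)^{O(1)}$.

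*Step 1: reading each record at most once.* We present the computation as a sequence of small *records* $\rho_0,\rho_1,\dots$. The record $\rho_t$ contains $t$, the program counter and the processor registers.

The memory is a binary trie indexed by addresses, in which absent nodes stand for zeros. Each node is stored in its own record and is referred to by the index of that record. The current record holds the index of the root. To access the memory, we fetch the nodes on the relevant branch, one per step, and keep copies of them. We then store their updated versions, from leaf to root, in the next records. A fetched node is no longer part of the trie, so it is never fetched again.

There are $O(T\log T)$ records. Let $w$ be least such that there are fewer than $2^{w-1}$. Let $\alpha_t\le t$ be the index fetched at step $t$, and put $\alpha_t=2^{w-1}+t$ if nothing is fetched. The numbers $\alpha_t\in[2^w]$ are distinct, and $\rho_t$ determines $\alpha_t$. Given access to $y$, the record $\rho_{t+1}$ is computable in small time from $\rho_t$ and the fetched record.

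*Step 2: fetching by local moves.* A *site* is a pair $(\kappa,x)$, where the *label* $\kappa$ ranges over a small set and the *position* $x$ is in $[2^w]$. A *shift* is one of the following $w+3$ permutations of $[2^w]$: the identity, flipping one bit, or adding $\pm1$ modulo $2^w$. Two sites are *adjacent* if their positions are related by a shift.

We simulate Step 1 by a walker who moves between adjacent sites and never visits a site twice. At each site he leaves a *note*, namely his current small state, which includes the site. This note determines an adjacent, already visited site that he *consults*, by default the current one. The two notes determine his next note.

The walker visits $(\mathsf{main},t)$ with $\rho_t$ in his note. Unless the computation has ended, he then makes trip $t$, to position $\alpha_t$ and back.

For $0\le j\le w$, define $x_j(t)$ as follows. Its $j$ leading bits are those of $\alpha_t$. Its other $w-j$ bits count the $t'<t$ for which $\alpha_{t'}$ has the same $j$ leading bits. The count fits because the $\alpha_t$ are distinct. Each map $x_j$ is injective, $x_0(t)=t$, and $x_w(t)=\alpha_t$.

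Stage $j\in[w]$ of the trip starts at $(\mathsf{in}_j,x_j(t))$. Let $u$ be the $j$ leading bits of $\alpha_t$ and let $b$ be the next bit.

- The walker computes how many $\alpha_{t'}$ with $t'\le t$ begin with $u0$, and how many begin with $u1$. If the count in $x_j(t)$ is nonzero, he does so by consulting $(\mathsf{count}_j,x_j(t)-1)$, where the previous trip with prefix $u$ left these two numbers.
- He moves to $(\mathsf{count}_j,x_j(t))$ with the updated numbers in his note. He now knows $x_{j+1}(t)$.
- For $i=1,\dots,w$, he replaces the $i$-th lowest bit of his position by that of $x_{j+1}(t)$, moving to a site with label $(j,i,b)$. He then moves to $(\mathsf{in}_{j+1},x_{j+1}(t))$.

Since $x_j$ is injective, no site labelled $\mathsf{in}_j$ or $\mathsf{count}_j$ is visited twice. Suppose that trips $t<t'$ meet at a site labelled $(j,i,b)$. The $j$ leading bits of the position do not change during stage $j$, so $\alpha_t$ and $\alpha_{t'}$ begin with the same string $ub$. The differences
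$$X=x_j(t')-x_j(t),\qquad Y=x_{j+1}(t')-x_{j+1}(t)$$
count the trips among $t,\dots,t'-1$ with prefix $u$ and $ub$ respectively. Hence $0<Y\le X$. Because the trips meet, $x_j(t)$ and $x_j(t')$ agree outside their $i$ lowest bits, so $X<2^i$. Also $x_{j+1}(t)$ and $x_{j+1}(t')$ agree on those bits, so $2^i$ divides $Y$. This is a contradiction.

At $(\mathsf{in}_w,\alpha_t)$, the walker consults $(\mathsf{main},\alpha_t)$ if $\alpha_t\le t$. He has kept the $O(w^2)$ sites of the current trip in his state, and he retraces them using a primed copy of each label. From position $t$ he moves to $(\mathsf{main},t+1)$ with $\rho_{t+1}$. No site is visited twice.

*Step 3: deriving the outcome.* One step of the walker is computed by a circuit of fan-in two, without constant gates and with $y$ built in. It can be constructed in time $N\cdot(\log T)^{O(1)}$. Its inputs are the current note and the consulted note. Its outputs are the next note, an acceptance bit, and bits $\mathsf{look}_{\kappa,\theta}$ and $\mathsf{go}_{\kappa,\theta}$ for each label $\kappa$ and shift $\theta$. At position $x$, these bits tell whether the consulted site, respectively the next site, is $(\kappa,\theta(x))$. The $\mathsf{look}$ bits are computed from the current note alone. At the last site all $\mathsf{go}$ bits are $0$.

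A *fact* states that a given site is visited and that a given gate has a given value there. We use the following inferences.

1. The bits of the initial note at $(\mathsf{main},0)$ are axioms.
2. The value of a gate follows from the values of its predecessors at the same site.
3. Bit $i$ of the consulted note at $(\kappa,x)$ is $\beta$ if $\mathsf{look}_{\kappa',\theta}=1$ there and bit $i$ of the current note at $(\kappa',\theta(x))$ is $\beta$.
4. Bit $i$ of the current note at $(\kappa,x)$ is $\beta$ if, at $(\kappa',\theta^{-1}(x))$, we have $\mathsf{go}_{\kappa,\theta}=1$ and bit $i$ of the next note is $\beta$.

Since no site is visited twice, only true facts are derivable. By induction along the walk, all true facts are derivable.

In the Boolean game, the registers hold $x$ and the state holds the rest of the current fact. Starting from the zero vector, $\mathcal P_2$ chooses the bits of $x$ one by one, chooses a label, and claims that the acceptance bit is $1$ at that site. From then on, $\mathcal P_2$ chooses an inference that concludes the current fact, and $\mathcal P_1$ chooses one of its premises as the new fact. The corresponding shift is applied to the registers. A bit flip takes two rules, and adding $\pm1$ takes $w+1$ rules, one for each length of the carry.

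If $\mathcal P_2$ invokes an axiom, $\mathcal P_1$ has $w$ rules with $Z=\emptyset$, each testing that one bit of $x$ is $1$. So $\mathcal P_1$ is stuck exactly when $x=0$. As infinite plays are won by $\mathcal P_1$, player $\mathcal P_2$ wins if and only if acceptance is derivable at some site. The game has weight $N\cdot(\log T)^{O(1)}$. ∎

**Proposition 3.** *For no constants $\gamma<1$ and $c\ge1$ can initialized Boolean games with $w$ registers and weight $M$ be solved in time $O(2^{\gamma w}(Mw)^c)$.*

*Proof.* By Lemma 2, such an algorithm would decide every language of time complexity $O(N^K)$ in time $N^{\gamma K+c+o(1)}$. For large $K$ this is $O(N^{K-1})$, contradicting the time hierarchy theorem. ∎

**Packing bits and detecting losses.** We now group the bits into a few large registers. One more register makes losses detectable, because it lets every rule preserve the sum of all registers.

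**Lemma 4.** *Let $\mathcal B$ be a Boolean game with $w$ registers and weight $M$. Let $g\ge1$ and $\ell=\lceil w/g\rceil$.*

1. *There is a register game with $g$ registers, $m=2^\ell$ and weight $M$ whose exact semantics has the same winner as $\mathcal B$.*
2. *If $\mathcal B$ is initialized, there is a register game with $g+1$ registers, $m\le g2^\ell$ and weight $O(M+g\ell)$ whose lossy semantics has the same winner as $\mathcal B$.*

*In both cases the rules can be listed, and their functions evaluated, in time polynomial in $M$, $w$ and $g$.*

*Proof.* Pad $\mathcal B$ to $g\ell$ bits, with every rule acting as $0\mapsto0$ on the new ones. Reading each block of $\ell$ bits as a number proves Item 1.

For Item 2, first add *audit* states $z_0,\dots,z_{g\ell}$, and add $z_0$ to the set $Z$ of every original rule. For $j<g\ell$, the state $z_j$ has two rules. They read bit $j$ as $0$ and as $1$ respectively, write $0$ there, and lead to $z_{j+1}$.

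Let $H=g(2^\ell-1)$ and $m=H+1$. Pack the bits into $g$ data registers, leaving their functions undefined on values at least $2^\ell$. Each rule $r$ changes the sum of the data registers by a number $\delta_r$ that does not depend on the vector read. Add a *budget* register on which $r$ acts by $a\mapsto a-\delta_r$, whenever the result lies in $[m]$. Finally, give $z_{g\ell}$ a single rule, with $Z=\emptyset$, that requires the budget to be $H$ and changes nothing.

Every rule preserves the total of all registers. The total is at most $H$ in the first round, since $\mathcal B$ is initialized. It never increases, and it decreases at every loss.

If $\mathcal P_1$ wins $\mathcal B$, he starts with budget $H$ and follows his strategy without losses. The data registers always sum to a number between $0$ and $H$, so the budget update is always defined. An audit ends with budget $H$, so he wins.

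If $\mathcal P_2$ wins $\mathcal B$, he follows his strategy as long as the total is $H$. During that time the play is a play of $\mathcal B$, so eventually $\mathcal P_1$ is stuck or the total is below $H$. In the second case $\mathcal P_2$ moves to $z_0$, and $\mathcal P_1$ cannot complete the audit. ∎

## 4 Two-dimension games

We encode a round of a register game by exactly $D$ vertices. Writing a register raises a request, whose deadline is the moment at which that register is next read. Later registers use smaller priorities, so reading one register does not answer the requests of those that follow.

**Example 5.** Take two registers with values in $\{0,1\}$, and $\lambda=5$. Writing $(0,1)$ and then reading $(a_0,a_1)$ produces, in one dimension, the priorities
$$8,\ 5,\ 8,\ 3,\qquad 8,\ 4+2a_0,\ 8,\ 2a_1.$$
Request $5$ meets its deadline if and only if $a_0=0$, and request $3$ always does. So PR enforces $(a_0,a_1)\le(0,1)$. For WP, the window opened by $5$ closes at the last position whatever values are read. ◁

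While one dimension is being read, the next vector is written in another. Two further dimensions, with the order of the values reversed, turn the inequality into an equality.

**Lemma 6.** *Let $\mathcal R$ be a register game with $h$ registers, values in $[m]$ and weight $M$, and let $\lambda\ge h+2$. One can build a game structure with $O(\lambda mM)$ vertices and priority functions $p_0,\dots,p_3$ such that, for both $\mathsf{DirFixPR}(\lambda)$ and $\mathsf{FixPR}(\lambda)$:*

1. *with $p_0,p_1$, the winner is that of $\mathcal R$ in the lossy semantics;*
2. *with $p_0,\dots,p_3$, the winner is that of $\mathcal R$ in the exact semantics.*

*If $\lambda\ge2h+1$, the structure also has $O(\lambda mM)$ edges.*

*Proof.* Discard the rules in which some $f_i$ has an empty domain.

*The graph.* Choose positions $1\le x_0<\dots<x_{h-1}=D-1$. If $D\ge2h$, choose them so that no two are consecutive.

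There is a vertex $\langle q\rangle$ for each state $q$. For each rule $r$ and each $1\le x\le D-1$, there is a layer $L(r,x)$. If $x=x_i$, this layer consists of the vertices $\langle r,i,a\rangle$ with $a\in\operatorname{dom}f_i$. Otherwise it is a single vertex. The edges lead

- from $\langle q\rangle$ to every vertex of $L(r,1)$, for each rule $r$ with source $q$;
- from every vertex of $L(r,x)$ to every vertex of $L(r,x+1)$;
- from every vertex of $L(r,D-1)$ to $\langle q'\rangle$, for each $q'\in Z_r$.

Take two copies $\tau\in\{0,1\}$ of this graph, and let the edges of the third kind switch copies. The initial vertex is $\langle q_0\rangle$ in copy $0$. Add a *reset* vertex, with edges from all vertices of the last layers and a single edge to the initial vertex. Add a *sink*, with a self-loop and edges from all vertices $\langle q\rangle$. Player $\mathcal P_2$ owns the last layers and $\mathcal P_1$ owns everything else. The size bounds follow, since for $D\ge2h$ one of any two consecutive layers is a single vertex.

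*The priorities.* Let $d=2hm$ and $B_i=(h-1-i)m$. In copy $\tau$, the vertex $\langle r,i,a\rangle$, with $b=f_i(a)$, has priorities
$$\begin{aligned}p_\tau&=2(B_i+b)+1, & p_{1-\tau}&=2(B_i+a),\\ p_{2+\tau}&=2(B_i+m-1-b)+1,\quad & p_{3-\tau}&=2(B_i+m-1-a).\end{aligned}$$
In every dimension, the reset vertex has priority $0$, the sink has priority $1$, and the remaining vertices have priority $d$, which answers no request.

*The deadlines.* A *round* is a path of $D$ vertices from some $\langle q\rangle$ to a last layer. Along it, $\mathcal P_1$ chooses a rule and a vector to read. At its end, $\mathcal P_2$ chooses the next state or resets.

Consider a round in copy $\tau$ that writes $b$. If it is followed by a reset, all its requests are answered in time. Suppose instead that it is followed by a round that reads $a'$.

In dimension $\tau$, the deadline of the request $2(B_i+b_i)+1$ is the vertex of register $i$ in that next round. The only even priorities other than $d$ that occur after the request and before its deadline are $2(B_j+a'_j)$ for $j<i$. They are at least $2(B_i+m)$, so they do not answer it. At the deadline the priority is $2(B_i+a'_i)$. Hence the request is late if and only if $a'_i>b_i$. In the same way, the request in dimension $2+\tau$ is late if and only if $a'_i<b_i$.

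So a round that is followed by another round raises a late request exactly when that next round is illegal in $\mathcal R$. Legality refers to the lossy semantics in Item 1 and to the exact semantics in Item 2.

*The strategies.* If $\mathcal P_1$ wins $\mathcal R$, he follows a winning strategy and starts it afresh after each reset. He never enters the sink, and no request is late.

If $\mathcal P_2$ wins $\mathcal R$, he follows a winning strategy as long as the rounds are legal. Eventually $\mathcal P_1$ enters the sink or plays an illegal round. In the second case a request is late, and $\mathcal P_2$ resets and starts again. In the resulting play, infinitely many requests are late. ∎

**Theorem 7.** *For every fixed $n\ge2$, solving $n$-dimension $\mathsf{DirFixPR}(\lambda)$ games, and likewise $\mathsf{FixPR}(\lambda)$ games, is EXPTIME-complete, even when $\lambda$ is given in unary.*

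*Proof.* Membership is [4, Theorem 11]. For hardness, apply Lemma 2 to a program deciding the complement of a given EXPTIME language, with $T=2^{N^{O(1)}}$. This gives in polynomial time an initialized Boolean game with $w=N^{O(1)}$ registers.

Apply Lemma 4(2) with $g=w$, so that $h=m=w+1$. Then apply Lemma 6(1) with $\lambda=2h+1$. The result is a two-dimension game of polynomial size that $\mathcal P_1$ wins exactly on the inputs in the language. Any further dimensions get the constant priority $0$. ∎

## 5 Fixed-parameter sub-cases

### 5.1 Fixed time bound

**Overview.** Here $\lambda$ and $n$ are constants and $d$ is part of the input. We state all the bounds together and prove them in the following paragraphs.

**Theorem 8.** *Fix $\lambda\ge3$, $n\ge1$ and $\varepsilon>0$.*

1. *$\mathsf{DirFixPR}(\lambda)$ games can be solved in time $\tilde O(\min\{s^{\lfloor\lambda/2\rfloor},|V|^{\lambda-1}\})$, and $\mathsf{FixPR}(\lambda)$ games in $|V|$ times this bound.*
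2. *If $n\ge4$ and $\lambda\ge5$, neither variant can be solved in time $O(s^{\lfloor(\lambda-1)/2\rfloor-\varepsilon})$ or in time $O(|V|^{\lambda-2-\varepsilon})$.*
3. *If $n\ge2$ and $\lambda\ge7$, neither variant can be solved in time $O(s^{\lfloor(\lambda-1)/2\rfloor-1-\varepsilon})$ or in time $O(|V|^{\lambda-3-\varepsilon})$.*
4. *If $n\ge2$, $\lambda\ge5$ and SETH holds, neither variant can be solved in time $O(s^{\lfloor(\lambda-1)/2\rfloor-\varepsilon})$.*

*In particular, for odd $\lambda\ge5$ and $n\ge4$, the optimal exponent of $s$ for the direct variant is exactly $(\lambda-1)/2$.*

**Algorithm for the direct variant.** Let $P$ be the number of histories with at most $D$ vertices. A history with $j$ vertices is determined by $\lfloor j/2\rfloor$ of its edges and, if $j$ is odd, one more vertex. Hence $P=O(\min\{s^{\lceil D/2\rceil},|V|^D\})$, and it suffices to solve the game in time $\tilde O(P)$.

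Consider the game whose nodes are these histories, each owned by the owner of its last vertex. From a history with fewer than $D$ vertices, a move appends a successor. Write a history with $D$ vertices as $u\mu$, where $u$ is its first vertex. From $u\mu$, a move leads to $\mu v$ for some successor $v$ of the last vertex of $\mu$. This move is *unsafe* if some request raised at $u$ is not answered in $\mu v$. A play satisfies $\mathsf{DirFixPR}(\lambda)$ if and only if it makes no unsafe move.

This game may have many more than $P$ moves, so we compress them. For each dimension $e$, define:

- $c_e(u\mu)=p_e(u)$ if $p_e(u)$ is odd and is not answered in $\mu$, and $c_e(u\mu)=d+1$ otherwise;
- $\hat p_e(v)=p_e(v)$ if $p_e(v)$ is even, and $\hat p_e(v)=d+1$ otherwise.

The move from $u\mu$ to $\mu v$ is safe if and only if $\hat p(v)\le c(u\mu)$ componentwise.

A *dyadic box* is a product of $n$ intervals of the form $[i2^j,(i+1)2^j)$ with $2^j\le d+2$. Each vector $\hat p(v)$ lies in $O(\log^ns)$ dyadic boxes, and each box $\prod_e[0,c_e]$ is a union of $O(\log^ns)$ of them.

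For each $\mu$ and each dyadic box $X$ that contains $\hat p(v)$ for some successor $v$, create a node $(\mu,X)$ of $\mathcal P_1$, with edges to all $\mu v$ such that $\hat p(v)\in X$. Also create a node $(\mu,*)$ of $\mathcal P_2$, with edges to all $\mu v$. Then replace the moves from $u\mu$ as follows.

- If $\mathcal P_1$ owns $u\mu$, link it to a losing node and to the existing nodes $(\mu,X)$ with $X$ in the decomposition of $\prod_e[0,c_e(u\mu)]$.
- If $\mathcal P_2$ owns $u\mu$, link it to the losing node if some move is unsafe, and to $(\mu,*)$ otherwise. This test needs only the componentwise maximum of $\hat p$ over the successors, which is precomputed for each vertex.

Player $\mathcal P_1$ retains exactly his safe moves, and $\mathcal P_2$ wins at once wherever he had an unsafe one. So the winner is unchanged. Each history contributes $O(\log^ns)$ nodes and edges, and the graph can be built with search trees in time $\tilde O(P)$. Safety games are solved in linear time, for all initial vertices at once.

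**Algorithm for the undirect variant.** We use the iteration of [6, 7]. Let $W$ be the winning set of $\mathcal P_1$ for the direct variant. If $W=\emptyset$, then $\mathcal P_2$ can force a late request from every vertex. He starts again after each missed deadline, and so wins the undirect variant everywhere.

Otherwise, $\mathcal P_1$ wins the undirect variant on the set $A$ of vertices from which he can force a visit to $W$. The other vertices induce a game structure that $\mathcal P_1$ cannot leave and that $\mathcal P_2$ can leave only into $A$. As the objective is prefix-independent, these vertices have the same winner in that structure as in $G$. We recurse on it, at most $|V|$ times in all. This proves Item 1.

**Unconditional lower bounds.** Take an initialized Boolean game with $w$ registers and weight $M$. Let $h=\lfloor(\lambda-1)/2\rfloor$ for the bounds in $s$, and $h=\lambda-2$ for the bounds in $|V|$.

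For Item 2, put $g=h$ and apply Lemmas 4(1) and 6(2). For Item 3, put $g=h-1$ and apply Lemmas 4(2) and 6(1). In each case we obtain a PR game with the same winner and with
$$|V|=O\big(2^{w/g}(M+w)\big),$$
and the exponent to be excluded is $g-\varepsilon$.

For the bounds in $s$, we have $\lambda\ge2h+1$, so $s$ obeys the same estimate as $|V|$, and $g\ge2$. For the bounds in $|V|$, there are at most $|V|^2$ edges, and $g\ge3$. Either way, the game is built in time $2^{2w/3}(Mw)^{O(1)}$. An algorithm with exponent $g-\varepsilon$, where we may assume $\varepsilon\le1$, would solve it in time $2^{(1-\varepsilon/g)w}(Mw)^{O(1)}$. This contradicts Proposition 3 and proves Items 2 and 3.

**Lower bound under SETH.** Given a CNF formula $\varphi$ with $w$ variables, consider the following Boolean game. The state $q_0$ has one rule, which is the identity on all bits and whose set $Z$ is the set of clauses. Each clause has one rule per literal, which tests that the literal is true and has $Z=\emptyset$. As $\mathcal P_1$ chooses the first vector freely, he wins if and only if $\varphi$ is satisfiable.

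Apply Lemmas 4(1) and 6(2) with $g=h=\lfloor(\lambda-1)/2\rfloor\ge2$. Outside the sink, requests in dimensions $1$ and $3$ are raised only in copy $1$, and every round in that copy is followed by a reset. These two dimensions can therefore be dropped. We obtain a two-dimension game of size $O(2^{w/h}|\varphi|)$. Solving it in time $O(s^{h-\varepsilon})$ would contradict SETH. This proves Item 4 and completes the proof of Theorem 8. ∎

**Approximation.** Let $\lambda^*$ be the least bound for which $\mathcal P_1$ wins, with $\lambda^*=\infty$ if there is none. By [4, Proposition 3], WP objectives determine $\lambda^*$ up to a factor $d/2$. Factors close to $1$ are provably expensive.

**Corollary 9.** *Fix $0<\varepsilon<1/7$. For two-dimension PR games, direct or undirect, no algorithm computes a value in $[\lambda^*,(1+\varepsilon)\lambda^*]$ in time $O(|V|^{1/\varepsilon-5})$.*

*Proof.* Let $\lambda=\lceil1/\varepsilon\rceil-1$, so that $\lambda\ge7$ and $\varepsilon\lambda<1$. The computed value is below $\lambda+1$ if and only if $\lambda^*\le\lambda$. Since $1/\varepsilon-5\le\lambda-4$, this contradicts Theorem 8(3). ∎

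### 5.2 Fixed number of priorities

When $d$ is constant, a priority can no longer hold a large value. We instead store a value in the time at which a request is raised. Each dimension then holds $d/2$ registers, and one dimension at a time is kept free for rewriting.

**Theorem 10.** *Fix $n\ge1$, an even $d$ and $\varepsilon>0$, and let $\lambda$ be part of the input, in unary or binary. The following holds for both $\mathsf{DirFixPR}(\lambda)$ and $\mathsf{FixPR}(\lambda)$ games.*

1. *If $(n-1)d/2\ge4$, they cannot be solved in time $O(s\cdot\lambda^{(n-1)d/2-3-\varepsilon})$.*
2. *If $nd/2\ge4$ and SETH holds, they cannot be solved in time $O(s\cdot\lambda^{nd/2-3-\varepsilon})$.*

*Proof.* Let $k=d/2$. We may assume $\varepsilon\le1$.

*Item 1.* Let $h=(n-1)k$, and consider a lossy register game with $h$ registers, values in $[m]$ and weight $M$. We modify the construction of Lemma 6, with $D=hm+2$.

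A round consists of a vertex $\langle q\rangle$, then $h$ *slots* of $m$ vertices each, then a closing vertex at which $\mathcal P_2$ chooses the next state or resets. Player $\mathcal P_1$ chooses a rule $r$ on leaving $\langle q\rangle$. On entering slot $i$, he chooses $a\in\operatorname{dom}f_i$ and follows a path of vertices $\langle r,i,a,o\rangle$ with *offsets* $o=0,\dots,m-1$. We take $n$ copies of the graph to record, modulo $n$, the number $t$ of rounds since the last reset. The reset vertex and the sink are as before. The size is $O(m^2M)$.

Write $i=jk+c$ with $j\in[n-1]$ and $c\in[k]$. We say that slot $i$ of round $t$ belongs to *phase* $\phi=t(n-1)+j$. In this slot:

- the vertex with offset $f_i(a)$ has priority $2(k-1-c)+1$ in dimension $\phi\bmod n$;
- the vertex with offset $a$ has priority $2(k-1-c)$ in dimension $(\phi+1)\bmod n$.

All other priorities in a round are $d$.

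Consider the request raised in slot $i$ at offset $b_i$. If its round is followed by a reset, it is answered in time. If another round follows, reading $a'$, the deadline is offset $b_i$ of slot $i$ in that round. This slot belongs to phase $\phi+n-1$, which is the first phase from $\phi$ onwards with even priorities below $d$ in dimension $\phi\bmod n$. The earlier slots of that phase have priorities too large to answer the request, and slot $i$ answers it at offset $a'_i$. Hence the request is late if and only if $a'_i>b_i$. The strategies from the proof of Lemma 6 now show that both PR variants have the same winner as the register game.

Apply this to the game that Lemma 4(2) gives for an initialized Boolean game, with $g=h-1\ge3$. Then $m=O(2^{w/g})$ and $\lambda=O(m)$. Including the construction, an algorithm running in time $O(s\cdot\lambda^{h-3-\varepsilon})$ would solve the Boolean game in time $m^{g-\varepsilon}$, up to a factor polynomial in $w$ and the weight. This contradicts Proposition 3.

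*Item 2.* Let $h=nk$, and let $\varphi$ be a CNF formula with $w$ variables. Put $\ell=\lceil w/(h-1)\rceil$, $H=(h-1)(2^\ell-1)$ and $m=H+1$. Pad the variables and split them into $h-1$ blocks of $\ell$. The *code* of an assignment is the vector of its $h-1$ block values, followed by $H$ minus their sum. All codes have sum $H$, so distinct codes are incomparable.

The game consists of two rounds of $D=hm+2$ vertices, laid out as in Item 1 and followed by a reset. In each slot, $\mathcal P_1$ marks exactly one vertex. A vertex records its position in the round, the sum of the offsets marked so far, and whether the mark of the current slot is ahead, here or behind. Thus $O(m^2)$ vertices and edges suffice to allow exactly those sequences of marked offsets that are codes.

After the first round, $\mathcal P_2$ chooses a clause and $\mathcal P_1$ chooses one of its literals. The second round is played in a copy that allows only codes satisfying this literal, which is a restriction on the offset marked in one slot.

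For $j\in[n]$ and $c\in[k]$, the mark of slot $jk+c$ has priority $2(k-1-c)+1$ in dimension $j$ in the first round, and priority $2(k-1-c)$ in that dimension in the second. All other priorities in the rounds are $d$. As in Item 1, no request is late if and only if the second code is at most the first, that is, if and only if the two are equal.

If $\varphi$ is satisfiable, $\mathcal P_1$ therefore meets every deadline. Otherwise $\mathcal P_2$ chooses a clause falsified by the first code, and obtains a late request before every reset. Since $s=O(m^2|\varphi|)$ and $\lambda=O(m)$, an algorithm running in time $O(s\cdot\lambda^{h-3-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/(h-1))w}|\varphi|^{O(1)}$. This contradicts SETH. ∎

## References

[1] A. Adachi, S. Iwata and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31(2), 1984.

[2] J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM* 23(4), 1980.

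[3] C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. *Log. Methods Comput. Sci.* 9(4), 2013.

[4] V. Bruyère, Q. Hautem and M. Randour. Window parity games: an alternative approach toward parity games with time bounds. *GandALF*, EPTCS 226, pp. 135–148, 2016. Full version: arXiv:1609.05952. Statement numbers refer to the conference version.

[5] A. K. Chandra, D. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[6] K. Chatterjee, L. Doyen, M. Randour and J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Inf. Comput.* 242, 2015.

[7] K. Chatterjee, T. A. Henzinger and F. Horn. Finitary winning in $\omega$-regular games. *ACM Trans. Comput. Log.* 11(1), 2009.

[8] S. A. Cook and R. A. Reckhow. Time bounded random access machines. *J. Comput. Syst. Sci.* 7(4), 1973.

[9] D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

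[10] D. Heath, V. Kolesnikov and R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. *CRYPTO*, 2023.

[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.

[12] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[13] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

[14] A. Weinert and M. Zimmermann. Easy to win, hard to master: optimal strategies in parity games with costs. *Log. Methods Comput. Sci.* 13(3), 2017. arXiv:1604.05543.
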